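# Eigenvalue Outliers of Non-Hermitian Random Matrices on Arbitrary Tree-like Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method predicts the outliers of a sparse random matrix from a linear recursion on a tree. We prove this prediction for independent, bounded disorder on any deterministic graph of bounded degree whose balls of radius $R_n\gg\log\log n$ contain at most one cycle. The disorder need not be centred, identically distributed or Hermitian. The result holds where the recursion is stable, both in mean square and along each path. There, eigenvalues and cavity solutions are equal in number inside every contour on which the cavity equations are not nearly singular. For regular graphs with identically distributed disorder we obtain a transfer law, which determines the outliers of the disordered matrix in this domain from those of the graph, provided the matrix is Hermitian or the graph has boundedly many outliers. Applications include the Anderson model, percolation, biased signs, and oriented adjacency and Laplacian matrices. The scale $\log\log n$ cannot be lowered.

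---

*Introduction.* A linear process on a network is generated by a sparse matrix. Its stationary state, its stability and its slowest modes are often decided by a few isolated eigenvalues.

Neri and Metz [1] proposed a general rule for these outliers, extending cavity calculations for symmetric matrices [2, 3]; see [4] for a review. A point $\lambda$ outside the bulk should be an outlier exactly when a linear recursion for the eigenvector has a nontrivial solution. Their derivation replaces the graph by an infinite tree and is not rigorous. It leaves two questions open. Does the recursion find all outliers, with the right multiplicities? And what happens on a given network, which need not resemble a random graph on large scales?

Most rigorous results use the randomness of the graph. They cover non-backtracking matrices with independent weights [5, 6], random digraphs [7], and polynomials in random permutations and related models [8, 9]. The bulk edge of random digraphs has also been located recently [10]. On a fixed graph, the closest result that we know is due to Mohanty, O'Donnell and Paredes [11], extended in [12]. They show that uniform random signs on a regular graph produce no outliers if balls of radius $\gg(\log\log n)^2$ contain at most one cycle. For such signs the cavity recursion has no nontrivial solution.

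In this Letter we answer both questions for bounded degrees and bounded disorder, throughout the stability domain of the recursion. The graph supplies no randomness. The coefficients of the recursion are dependent and have nonzero mean. Moreover, the stability domain can reach into the spectrum of the limiting operator, where convergence of operator norms does not locate eigenvalues. All proofs are in the Supplement.

*Outliers of non-Hermitian matrices.* For an operator $Y$ put $\sigma(Y)=\|Y^{-1}\|^{-1}$, and $\sigma(Y)=0$ if $Y$ is not invertible. A *region* $\Delta$ is a compact set bounded by a piecewise smooth Jordan curve. Let $Y(z)$ be a holomorphic family of Fredholm operators of index zero, invertible on $\partial\Delta$. Its *zeros* are the points where it is not invertible, and their number in $\Delta$, with multiplicity, is
$$\#_\Delta Y=\frac1{2\pi i}\operatorname{Tr}\oint_{\partial\Delta}Y(z)^{-1}Y'(z)\,dz .$$
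This integer is additive over products and over the diagonal blocks of triangular families. It is unchanged by deformations that preserve invertibility on $\partial\Delta$. For finite-rank perturbations of the identity it counts the zeros of the determinant [13]. In particular $\#_\Delta(A-z)$ is the number of eigenvalues of a matrix $A$ in $\Delta$.

An event has *overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$.

*Sparse matrices.* Let $G_n$ be a deterministic simple graph on $n$ vertices with degrees at most $d$, where $d\ge3$ is fixed. We call the sequence *tree-like* if
$$\text{every ball of radius }R_n\text{ contains at most one cycle},\qquad R_n/\log\log n\to\infty. \tag{1}$$

The vertices and edges are called *sites*. A vertex $j$ carries a complex random variable $D_j$. An edge $\{j,k\}$ carries a complex random vector $(J_{jk},J_{kj},V_{jk},V_{kj})$. Different sites are independent, and all variables are bounded by a fixed constant. Their laws may depend on the site and on $n$. The matrix $A_n$ has entries
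$$A_{jk}=J_{jk}\quad(k\sim j),\qquad A_{jj}=D_j+\sum_{k\sim j}V_{jk}, \tag{2}$$
and zeros elsewhere. Links may thus be bidirected, unidirectional or absent. The choice $D=0$, $V=-J$ gives Laplacians.

*General theory.* Let $\mathbb T_n$ be the universal cover of $G_n$, with one tree for each component. Give its sites independent variables with the laws of their images, and let $a$ be the matrix (2) on $\mathbb T_n$. A configuration $\omega$ is *admissible* if every variable lies in the support of its law.

Let $\Sigma$ be the closure of the set of eigenvalues of the principal submatrices of $a$ on finite subtrees, taken over all $n$ and all admissible $\omega$. Let $\mathcal D_0$ be the unbounded component of $\mathbb C\setminus\Sigma$.

For a directed edge $e=(j,\ell)$ of $\mathbb T_n$, the *branch* $T_e$ consists of the edge $\{j,\ell\}$ and all sites on the side of $j$. We write $f\to e$ if $f=(k,j)$ with $k\ne\ell$. For $z\in\mathcal D_0$, let $g_e(z)$ be the limit of the resolvent entry at $j$ along finite subtrees that exhaust the branch. This limit exists and satisfies
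$$g_e^{-1}=a_{jj}-z-\sum_{k\sim j,\;k\neq \ell}J_{jk}\,g_{(k,j)}\,J_{kj}. \tag{3}$$
Define $g_j$ likewise on the whole tree, so that the term $k=\ell$ is included. With $t_e=-J_{\ell j}g_e$, the *cavity equations* are
$$s_e=t_e\sum_{f\to e}s_f . \tag{4}$$
This is Eq. (9) of [1], written for $s_e=J_{\ell j}r_j^{(\ell)}$.

We look for solutions in which $s_e$ is a square-integrable function of the variables in $T_e$, the function depending only on the image of $e$ in $G_n$. They lie in
$$\mathcal H_n=\bigoplus_{e\in\vec E(G_n)}L^2(T_e),$$
where $\vec E$ denotes the directed edges. The right side of (4) defines the *cavity operator* $\mathcal L_n(z)$ on $\mathcal H_n$. It depends on the graph and on the laws, but not on the sample $A_n$.

A *path* is a sequence $\pi=(e_1\to\dots\to e_k)$ in $\mathbb T_n$, with weight $t_\pi=t_{e_1}\cdots t_{e_k}$. We call $z\in\mathcal D_0$ *stable* if there are $C$ and $\theta<1$ such that, for all $n$, $k$, $e$ and paths of length $k$,
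$$\sum_{\pi:\,e_1=e}\mathbb E|t_\pi|^2\le C\theta^{2k},\qquad \sum_{\pi:\,e_k=e}\mathbb E|t_\pi|^2\le C\theta^{2k},\qquad \sup_{\omega\text{ admissible}}|t_\pi|\le C\theta^{k}. \tag{5}$$
The first two conditions generalize the criteria (S65)–(S66) that define the outside of the bulk in [1]. The third prevents a single cycle from creating an eigenvalue. Conditions of both types appear for independent weights in [6].

The stable points form an open set $\mathcal D$, on which $1-\mathcal L_n(z)$ is Fredholm of index zero. For Hermitian matrices $\mathcal D=\mathbb C\setminus\Sigma$.

**Theorem 1.** *Let $A_n$ be given by (2) on a tree-like sequence of graphs, and let $K\subset\mathcal D$ be compact. There are a constant $C$ and a sequence $\varepsilon_n$, decaying faster than every power of $1/\log n$, such that the following hold with overwhelming probability.*

*(a) For all $z\in K$,*
$$\sigma(A_n-z)\le C\,\sigma(1-\mathcal L_n(z))+\varepsilon_n,\qquad \sigma(1-\mathcal L_n(z))\le(\log n)^C\,\sigma(A_n-z)+\varepsilon_n .$$

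*(b) For every region $\Delta\subset K$ with $\sigma(1-\mathcal L_n(z))>\varepsilon_n$ on $\partial\Delta$,*
$$\#_\Delta(A_n-z)=\#_\Delta\big(1-\mathcal L_n(z)\big). \tag{6}$$

By (a), the cavity equations can be solved to accuracy $\varepsilon_n$ at every eigenvalue in $K$. In (b) the number of outliers may grow with $n$. The graph need not be an expander, or even connected.

*Regular graphs.* Suppose now that $G_n$ is $d$-regular. Let all vertex variables have one fixed law, and let all edge variables have one fixed law that is invariant under exchanging the endpoints. Then $\mathcal D$ depends only on $d$ and these laws.

A branch $T$ has $d-1$ sub-branches $T_1,\dots,T_{d-1}$. On the square-integrable functions of $T$ that are invariant under its automorphisms, define
$$(\mathcal K(z)\varphi)(T)=\frac{t(T)}{d-1}\sum_{i=1}^{d-1}\varphi(T_i).$$
Put $I=[-2\sqrt{d-1},2\sqrt{d-1}]$. For real $\mu\notin I$, let $\zeta(\mu)$ be the root of $\zeta^2-\mu\zeta+d-1=0$ with the larger modulus. Let $\mathcal O_\mu$ be the set of $z\in\mathcal D$ at which
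$$\varphi=\zeta(\mu)\,\mathcal K(z)\varphi \tag{7}$$
has a nonzero solution. Since $\zeta(d)=d-1$, the case $\mu=d$ is the homogeneous recursion solved by population dynamics in [1].

**Theorem 2.** *In this setting, let $G_n$ be tree-like. Suppose that its adjacency spectrum converges in Hausdorff distance, as it always does along a subsequence. Let $\mathcal M$ be the part of the limit outside $I$, and put $\mathcal O=\bigcup_{\mu\in\mathcal M}\mathcal O_\mu$.*

*(a) Each compact subset of $\mathcal D\setminus\mathcal O$ contains no eigenvalue of $A_n$, with overwhelming probability.*

*(b) If $A_n$ is Hermitian, each point of $\mathcal O$ is within $o(1)$ of an eigenvalue, with overwhelming probability.*

*(c) Suppose that $m$ adjacency eigenvalues converge to $\mu_1,\dots,\mu_m\notin I$, and that all others are within $o(1)$ of $I$. For each region $\Delta\subset\mathcal D$ whose boundary avoids $\mathcal O$, with overwhelming probability,*
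$$\#_\Delta(A_n-z)=\sum_{i=1}^m\#_\Delta\big(1-\zeta(\mu_i)\mathcal K(z)\big).$$

*(d) Suppose in (c) that the sum equals one, and that the zero $\lambda$ belongs to $\mu_i=d$. Let $\varphi$ solve (7) at $\lambda$. Then the right eigenvector can be normalized so that the empirical law of its entries converges weakly, in probability, to the law of*
$$-g_o(\lambda)\sum_{k\sim o}\varphi(T_{(k,o)}),$$
*where $o$ is a vertex of the $d$-regular tree. This variable is not identically zero.*

For non-bipartite Ramanujan graphs that satisfy (1) we have $\mathcal M=\{d\}$, so the homogeneous recursion is complete. On other graphs each further outlier $\mu$ contributes its own equation (7).

Parts (a) and (b) determine the whole limiting spectrum outside $\Sigma$ for the Anderson model, where $\Sigma=\operatorname{supp}D+I$, and for bond percolation, where $\Sigma=I$. For symmetric signs $J=\pm1$ with mean $\delta$ and zero diagonal, the limiting eigenvalues outside $I$ are exactly
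$$\lambda=\delta\zeta(\mu)+\frac{d-1}{\delta\zeta(\mu)},\qquad \mu\in\mathcal M,\quad|\delta\zeta(\mu)|>\sqrt{d-1}. \tag{8}$$
The case $\mu=d$ is the prediction of [2]. The case $\delta=0$ gives the conclusion of [11] for fixed degree, under the weaker condition (1).

*Oriented matrices.* Suppose that every edge has a fixed direction, and that $J_{kj}=V_{kj}=0$ when the arc goes from $j$ to $k$. The graph may be irregular and the laws may vary.

**Corollary 3.** *For oriented matrices, Theorem 1 holds with $\mathcal L_n(z)$ replaced by the $n\times n$ matrix*
$$\bar T_{jk}(z)=\mathbb E\,\frac{J_{jk}}{z-A_{jj}} .$$

In the next two paragraphs the digraph is the union of $c\ge2$ independent uniform permutations, conditioned on its underlying graph being simple. The statements hold with probability tending to one.

*Adjacency matrices.* Take i.i.d. arc weights $J$, i.i.d. diagonal entries $D$, and $V=0$. A point $z\in\mathcal D_0$ is stable if
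$$c\,\mathbb E|J|^2\;\mathbb E|z-D|^{-2}<1,\qquad \operatorname{dist}(z,\operatorname{supp}D)>\|J\|_\infty . \tag{9}$$
In this domain the eigenvalues converge, with multiplicity, to the solutions of
$$c\,\mathbb EJ\;\mathbb E(z-D)^{-1}=1.$$
This is Eq. (14) of [1]. For $D=0$, the domain (9) extends inward to the radius $\max\{(c\,\mathbb E|J|^2)^{1/2},\|J\|_\infty\}$, whereas the operator on the tree has spectral radius $\sqrt c\,\|J\|_\infty$.

*Laplacian matrices.* Take i.i.d. bounded rates $J$ that are bounded away from zero, with $D=0$ and $V=-J$. Put $\Lambda=J_1+\dots+J_c$. A point $z\in\mathcal D_0$ is stable if
$$\mathbb E\,\frac{J_1^2+\dots+J_c^2}{|z+\Lambda|^2}<1,\qquad \sup\frac{J_1}{|z+\Lambda|}<1. \tag{10}$$
If this domain contains the half-plane $\operatorname{Re}z\ge-\gamma$, where $\gamma\geq 0$, then $0$ is the only eigenvalue in that half-plane, and it is simple. The spectral gap is therefore at least $\gamma$.

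*Discussion.* Two examples show why the main hypotheses are there.

First, condition (1) cannot be replaced by $R_n\ge\kappa\log\log n$ with a small constant $\kappa$. Take disjoint copies of a $d$-regular graph that has at most $\frac12\log_2n$ edges and girth of order $\log\log n$, with uniform random signs. Some copy has only positive signs, so $d$ is an eigenvalue. Yet $\mathcal L_n(d)$ maps into the mean-zero fields and contracts them by $(d-1)^{-1/2}$.

Second, the last condition in (5) cannot be dropped. Take disjoint directed cycles of length about $\sqrt{\log n}$, with Bernoulli$(1/2)$ weights and zero diagonal. At $z=1$ both mean-square conditions hold and $\|\mathcal L_n(1)\|\le2^{-1/2}$. Yet some cycle has all weights equal to one, so $1$ is an eigenvalue.

We do not treat unbounded degrees or unbounded entries, and we do not show that eigenvalues fill the complement of $\mathcal D$. For irregular graphs with bidirected links, Theorem 1 reduces the outlier problem to the deterministic operator $\mathcal L_n$, whose zeros must still be computed for the graph at hand.

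---

# Supplemental Material

## S1. INTRODUCTION

Section S2 rewrites the eigenvalue problem on directed edges. Section S3 bounds the edge operator on functions of low degree in the disorder. Section S4 isolates a finite-dimensional part of the cavity operator that carries all outliers. Section S5 contains the main step, which transfers estimates from the cover to the graph. Theorem 1 is proved in Section S6, Theorem 2 in Section S7, and the results on oriented matrices in Section S8.

Several ingredients have precedents. Letting a disordered operator act on functions of the disorder is Mookerjee's augmented-space idea [14]. Lemma S1 uses Montel's theorem as in the theory of zero-free partition functions [15]. Lemma S2 is a known form of the Ihara–Bass formula [16]. Lemma S4 follows the proof of Haagerup's inequality [17]. The final reduction to a determinant is standard for outliers [18].

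We enlarge $K$ to a compact neighbourhood of itself in $\mathcal D$ and usually omit the index $n$. The constants $C$ and $\kappa>0$ do not depend on $n$, on $z\in K$, on the edge or on the configuration. Distances between sites are measured between their midpoints, and $\mathsf B(e,r)$ is the ball of radius $r$ around $e$.

## S2. PRELIMINARIES

### A. Cavity resolvents

**Lemma S1.** *The limits $g_e$ exist, are holomorphic on $\mathcal D_0$, and satisfy (3). The following hold uniformly on compact subsets of $\mathcal D_0$ and over admissible configurations.*

*(i) $C^{-1}\le|g_e|\le C$ and $|\partial_zg_e|\le C$.*

*(ii) For each $m$ there is a polynomial $g_e^{[m]}$ of degree at most $m$ in the variables of $T_e\cap\mathsf B(e,m)$, with coefficients bounded in terms of $m$, such that $|g_e-g_e^{[m]}|\le Ce^{-\kappa m}$.*

*The same holds for $g_j$, with the whole tree in place of $T_e$.*

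*Proof.* For a finite subtree $\mathbb S\ni j$, the function
$$g_{\mathbb S}=(a_{\mathbb S}-z)^{-1}_{jj}=\frac{\det(a_{\mathbb S\setminus j}-z)}{\det(a_{\mathbb S}-z)}$$
is holomorphic and has no zeros on $\mathcal D_0$. For a neighbour $\ell\notin\mathbb S$ of $j$, put $h=J_{\ell j}J_{j\ell}\,g_{\mathbb S}/(a_{\ell\ell}-z)$. Then
$$1-h=\frac{\det(a_{\mathbb S\cup\ell}-z)}{(a_{\ell\ell}-z)\det(a_{\mathbb S}-z)} .$$
So $h$ either vanishes identically or omits the values $0$ and $1$. By Montel's theorem these functions form a normal family. They are uniformly bounded for large $|z|$, and hence locally uniformly bounded on the connected set $\mathcal D_0$.

The finite version of (3) now bounds $1/g_{\mathbb S}$ locally uniformly. Every limit of the functions $1/g_{\mathbb S}$ behaves like $-z$ at infinity, so it has no zeros by Hurwitz's theorem. This bounds $g_{\mathbb S}$. Along an exhaustion, $g_{\mathbb S}$ converges for large $|z|$ by the Neumann series, and then on $\mathcal D_0$ by Vitali's theorem. Cauchy's estimate completes (i).

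For (ii), fix $z_0\in\mathcal D_0$. Choose a compact neighbourhood $N$ of $\mathbb C\setminus\mathcal D_0$ that has connected complement and does not contain $z_0$. Runge's theorem gives a polynomial $u$ with $|1-(z-w)u(w)|\le1/2$ for $w\in N$ and $z$ near $z_0$. The polynomials
$$u_m(w)=u(w)\sum_{i<m}\big(1-(z-w)u(w)\big)^i$$
have degree $O(m)$ and converge geometrically to $(z-w)^{-1}$ on $N$. For a contour in $N\cap\mathcal D_0$ surrounding $\mathbb C\setminus\mathcal D_0$,
$$g_e(z)=\frac1{2\pi i}\oint\frac{g_e(w)}{z-w}\,dw,\qquad \frac1{2\pi i}\oint u_m(w)g_e(w)\,dw=-u_m(a_{T_e})_{jj}.$$
Rescaling $m$ and covering the compact set by finitely many neighbourhoods gives (ii). ∎

By (i), changing $z$ to a nearby point $z'$ multiplies each $t_e$ by $1+O(|z-z'|)$. Hence $\mathcal D$ is open, and we may fix $C$ and $\theta$ in (5) for all $z\in K$.

We also obtain a *distortion bound*. Let $e_0\to e_1\to\dots\to e_k$ be a path, and let the admissible configurations $\omega,\omega'$ agree outside $T_{e_0}$. By (i) and (ii), $g_{e_i}(\omega)/g_{e_i}(\omega')=1+O(e^{-\kappa i})$. Therefore
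$$|t_{e_1}\cdots t_{e_k}|(\omega)\le C\,|t_{e_1}\cdots t_{e_k}|(\omega'). \tag{S1}$$

In the Hermitian case $\mathcal D_0=\mathbb C\setminus\Sigma$ and $\|(a-z)^{-1}\|\le\operatorname{dist}(z,\Sigma)^{-1}$. Conjugating $a$ by $e^{\pm\kappa\operatorname{dist}(x,\cdot)}$ changes it by $O(\kappa)$ in norm. This gives the Combes–Thomas bound
$$\sum_ye^{2\kappa\operatorname{dist}(x,y)}\big(|(a-z)^{-1}_{xy}|^2+|(a-z)^{-1}_{yx}|^2\big)\le C$$
for small $\kappa$. For the path $\pi$ from $x$ to $y$ we have $(a-z)^{-1}_{yx}=g_yt_\pi$. All three conditions in (5) follow, so $\mathcal D=\mathbb C\setminus\Sigma$.

### B. The edge matrix

A configuration on $G_n$ lifts to a periodic admissible configuration on $\mathbb T_n$. This defines $g_e$, $g_j$ and $t_e$ on $G_n$, and hence a random matrix $B(z)$ on $\mathbb C^{\vec E}$:
$$(Bs)_e=t_e\sum_{f\to e}s_f .$$

**Lemma S2.** *On $K$, the functions $\det(1-B(z))$ and $\det(A-z)$ have the same zeros with the same multiplicities, and $\sigma(1-B)\asymp\sigma(A-z)$. The map $s\mapsto\psi$, where $\psi_j=-g_j\sum_ks_{(k,j)}$, is a bijection between the kernels.*

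*Proof.* Put $(\mathsf Is)_j=\sum_ks_{(k,j)}$ and $(\mathsf Ox)_{(j,\ell)}=x_j$. Let $\mathsf R$ reverse the edges, and let $t$ be the diagonal matrix of the $t_e$. Then $1-B=\mathsf W-t\,\mathsf{OI}$ with $\mathsf W=1+t\mathsf R$.

The $2\times2$ block of $\mathsf W$ at $e=(j,\ell)$ has determinant $1-t_et_{\mathsf Re}=g_e/g_j$, by (3). So $\mathsf W^{-1}$ is bounded. For $\mathsf V=\mathsf W^{-1}t\mathsf O$ we compute
$$(\mathsf Vx)_{(j,\ell)}=-J_{\ell j}g_jx_j-J_{\ell j}g_{(j,\ell)}J_{j\ell}\,g_\ell x_\ell .$$
Summing over $j$ gives
$$1-\mathsf{IV}=(A-z)\operatorname{diag}(g_j),\qquad 1-B=\mathsf W(1-\mathsf{VI}).$$
The claims follow from $\det(1-\mathsf{VI})=\det(1-\mathsf{IV})$, from $(1-\mathsf{VI})^{-1}=1+\mathsf V(1-\mathsf{IV})^{-1}\mathsf I$, and from the same identity with $\mathsf I$ and $\mathsf V$ exchanged. ∎

### C. Degree in the disorder

For a set $W$ of sites, $\mathbb E_W$ integrates out the variables in $W$. Square-integrable functions of independent variables have the orthogonal Efron–Stein decomposition $L^2=\bigoplus_SL^2_S$ over finite sets of sites [19]. Functions in $L^2_S$ depend only on $S$ and are annihilated by $\mathbb E_v$ for each $v\in S$.

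A function has *degree at most $q$* if only sets with $|S|\le q$ occur in it. Multiplication by a bounded function of $m$ sites raises the degree by at most $m$. Freezing some of the variables does not raise it. For functions of degree at most $q$, checking each $L^2_S$ separately gives
$$\sum_i\|(1-\mathbb E_{W_i})\chi\|^2\le q\|\chi\|^2\qquad\text{if the sets }W_i\text{ are disjoint}, \tag{S2}$$
$$\Big\|\sum_v\chi_v\Big\|^2\le q\sum_v\|\chi_v\|^2\qquad\text{if }\mathbb E_v\chi_v=0\text{ for every site }v. \tag{S3}$$

We let the edge operator act on two kinds of spaces.

*Random vectors.* A *local model* $\mathbb U$ is a component of $\mathbb T_n$, or its quotient by one deck transformation, equipped with independent variables. It has at most one cycle. Every ball of $G_n$ with at most one cycle lifts isomorphically to a local model. On $G_n$ and on $\mathbb U$, the operator $B$ is defined through the periodic lift. It acts on random vectors, with norm $\|\Psi\|^2=\sum_e\mathbb E|\Psi_e|^2$.

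*Fields.* A *field* assigns to each directed edge $e$ of $\mathbb T_n$ a square-integrable function $\phi_e$ of the variables on its tree, equivariantly under deck transformations. Fields form a Hilbert space $\hat{\mathcal H}$, with $\|\phi\|^2=\sum_{e\in\vec E(G_n)}\mathbb E|\phi_e|^2$. We write $\hat B$ for the edge operator on fields. The subspace $\mathcal H$ is invariant, and $\hat B$ restricts to $\mathcal L$ on it. The orthogonal projection onto $\mathcal H$ is $(E_+\phi)_e=\mathbb E_{T_e^c}\phi_e$.

In either space, $\|X\|_q$ denotes the norm of $X$ on inputs of degree at most $q$.

## S3. ESTIMATES AT LOW DEGREE

In this section $\rho\in(\theta,1)$ is arbitrary, and constants may depend on it. Powers of $k$ can therefore be absorbed into $\rho^k$.

**Lemma S3.** *Let $Z_k=\sum_\pi|t_\pi|^2$, where the sum runs over the paths of length $k$ in $\mathbb T_n$ with a given first edge, or over those with a given last edge. If $\chi$ has degree at most $q$, then*
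$$\mathbb E\,Z_k|\chi|^2\le C(1+q)\rho^{2k}\,\mathbb E|\chi|^2 .$$
*The same holds on a local model with a cycle, for paths that use no edge of the cycle and move monotonically towards it or away from it.*

*Proof.* Starting from the fixed end, cut each path into $m=\lfloor k/k_0\rfloor$ blocks of length $k_0$. The remainder costs a constant depending on $k_0$.

For a block $\beta=(e_1\to\dots\to e_{k_0})$, let $W_\beta$ be the supremum of $|t_\beta|^2$ over the admissible values in $T_{e_1}$. This is a function of the sites in $\mathcal R_\beta=T_{e_{k_0}}\setminus T_{e_1}$. These sets are disjoint along a path, and $W_\beta\le C|t_{e_2}\cdots t_{e_{k_0}}|^2$ by (S1).

Fix $\rho_1\in(\theta,\rho)$ and put $\tau=\rho_1^{2k_0}$. By (5) we can choose $k_0$ so large that
$$2\sup W_\beta\le\tau,\qquad 2\sum_\beta\mathbb EW_\beta\le\tau,$$
where the sum runs over the possible next blocks.

Splitting a function as $\mathbb E_{\mathcal R_\beta}\chi+(1-\mathbb E_{\mathcal R_\beta})\chi$ gives the operator inequality
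$$W_\beta\le2(\mathbb EW_\beta)\,\mathbb E_{\mathcal R_\beta}+\tau\,(1-\mathbb E_{\mathcal R_\beta}).$$
We take the tensor product of these inequalities along a path. On $L_S^2$ the right side is a scalar. A block contributes the factor $\tau$ if $\mathcal R_\beta$ meets $S$, and $2\mathbb EW_\beta\le\tau$ otherwise.

Paths in which no $\mathcal R_\beta$ meets $S$ contribute at most $\tau^m$ in total. For any other path, let the $i$-th block be the last one that meets $S$, and let $v\in S\cap\mathcal R_\beta$. The first $i-1$ blocks lie on the geodesic to $v$, so $v$ and $i$ determine them. There are at most $d^{k_0}$ choices for the $i$-th block, and the later blocks sum to at most $\tau^{m-i}$. The total is at most $(1+qm\,d^{k_0})\tau^m$, which proves the bound.

For monotone paths in a local model, the sets $\mathcal R_\beta$ lie in a tree attached to the cycle. Their variables have the same law as on $\mathbb T_n$, so the proof is unchanged. ∎

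**Lemma S4.** *On every local model, $\|B^k\|_q\le C(1+q)\rho^k$.*

*Proof.* Root the model at its cycle, or at a vertex if it is a tree. Let $\Psi$ and $\Psi'$ have degree at most $q$. The terms of $\langle\Psi',B^k\Psi\rangle$ are indexed by paths $e_0\to\dots\to e_k$. Each path takes $i$ steps towards the root and reaches a vertex $x$. It then takes $h$ steps along the cycle to a vertex $y$, and finally $j$ steps away from the root. Here $i+h+j=k+1$. For given $h$, each of $x$ and $y$ leaves at most two choices for the middle part. That part has weight at most $C\theta^h$, by the last condition in (5).

Let $\alpha_i(x)$ be the sum of $|\Psi_{e_0}t_{e_1}\cdots t_{e_{i-1}}|$ over the ascending paths of $i$ steps that end at $x$. For $i=0$, let it be the sum of $|\Psi_e|$ over the edges at $x$. Given $i$, each $e_0$ occurs for at most two vertices $x$. The Cauchy–Schwarz inequality and Lemma S3 give
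$$\sum_x\mathbb E\,\alpha_i(x)^2\le C(1+q)\rho^{2i}\|\Psi\|^2 .$$
The descending parts obey the same bound with $\Psi'$. Summing over $i,h,j$ yields
$$|\langle\Psi',B^k\Psi\rangle|\le C(k+1)^2(1+q)\rho^k\|\Psi'\|\|\Psi\|. \tag{S4}$$

Let $B^{[m]}$ be obtained by replacing each $g_e$ with $g_e^{[m]}$. For $m=Ck$ we have $\|B^k-(B^{[m]})^k\|\le C\rho^k$. The vector $\Psi'=(B^{[m]})^k\Psi$ has degree at most $q+Ck^2$. Inserting it in (S4), with this larger degree, proves the lemma. ∎

The next lemma shows that iterating the recursion makes a field of low degree forget the variables outside its branch.

**Lemma S5.** *On fields, $\|(1-E_+)\hat B^k\|_q\le C(1+q)\rho^k$.*

*Proof.* Write $(\hat B^k\phi)_e=\sum_ft_{\pi(f,e)}\phi_f$, where $f$ runs over the edges $k$ steps behind $e$. The weights depend only on $T_e$. Hence
$$\big((1-E_+)\hat B^k\phi\big)_e=\sum_ft_{\pi(f,e)}\,(1-\mathbb E_{T_e^c})\phi_f .$$
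By the Cauchy–Schwarz inequality and Lemma S3, its mean square is at most
$$C(1+q)\rho^{2k}\sum_f\|(1-\mathbb E_{T_e^c})\phi_f\|^2 .$$
Sum this over $e\in\vec E(G_n)$. By equivariance we may instead sum over $f\in\vec E(G_n)$ and over all edges $e$ of the cover that lie $k$ steps ahead of $f$. For fixed $f$ the sets $T_e^c$ are disjoint. So (S2) bounds the sum over $e$ by $q\|\phi_f\|^2$. ∎

## S4. FINITE-DIMENSIONAL REDUCTION OF THE CAVITY OPERATOR

### A. Finitely many observables per edge

Let $\mathcal L_{\mathbb T}$ denote $B$ acting on those random vectors on $\mathbb T_n$ whose entry at $e$ depends only on $T_e$.

**Lemma S6.** *There is a constant $C_0$ with the following property. For each $k$ there is an orthogonal projection $Q=\bigoplus_eQ_e$ on $\mathcal H$, independent of $z$, such that*
$$\|\mathcal L^j(1-Q)\|\le C_0\theta^j,\qquad\|\mathcal L_{\mathbb T}^j(1-Q)\|\le C_0\theta^j\qquad(1\le j\le k).$$
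*The range $\mathcal F_e$ of $Q_e$ is spanned by indicators of disjoint events. These events depend on the sites of $T_e$ within bounded distance of $e$, and their probabilities are bounded below. The bounds depend on $k$ but not on $n$ or $e$.*

*Proof.* Expand
$$\mathbb E|(\mathcal L^j\phi)_e|^2=\sum_{f,f'}\mathbb E\big[t_{\pi(f,e)}\overline{t_{\pi(f',e)}}\;\phi_f\overline{\phi_{f'}}\big]. \tag{S5}$$
By (S1), the term $f=f'$ is at most $C\,\mathbb E|t_{\pi(f,e)}|^2\,\|\phi_f\|^2$. By (5), these terms add up to at most $C\theta^{2j}\|\phi\|^2$ when we sum over $e$.

For $f\ne f'$ the branches $T_f$ and $T_{f'}$ are disjoint. Fix $\eta>0$. Partition the configurations of $T_f$ into cells by rounding the variables near $f$. By Lemma S1(ii), a bounded number of cells suffices to make the product of weights in (S5) vary by at most $\eta$ on each cell, when the variables outside $T_f$ are fixed. Discard the cells whose probability is less than $\eta^2$ divided by the number of cells. Let $\mathcal F_f$ be spanned by the indicators of the remaining cells.

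If $Q_f\phi_f=0$, then $\phi_f$ has mean zero on each remaining cell. The discarded cells have total probability at most $\eta^2$. The term $(f,f')$ is therefore at most $C_k\eta\|\phi_f\|\|\phi_{f'}\|$. Choosing $\eta$ small in terms of $k$ proves both bounds. ∎

Since $Q$ has finite rank on $\mathcal H$, the essential spectral radius of $\mathcal L$ is at most $\theta$. So $1-\mathcal L$ is Fredholm of index zero.

We also obtain, for every $\rho\in(\theta,1)$, a bound with no restriction on the degree:
$$\|\mathcal L_{\mathbb T}^j\|\le C_1\rho^j\qquad(j\ge0). \tag{S6}$$
To see this, choose $k_0$ with $C_0\theta^{k_0}\le\rho^{k_0}$, and let $Q_0$ be the projection for $k=k_0$. With $X=\mathcal L_{\mathbb T}^{k_0}$,
$$X^m=\big(X(1-Q_0)\big)^m+\sum_{i<m}X^{m-i}Q_0\big(X(1-Q_0)\big)^i .$$
The range of $Q_0$ has bounded degree, so Lemma S4 applies to $X^{m-i}Q_0$. This gives (S6) up to a factor $j+1$, which is absorbed because $\rho$ is arbitrary.

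### B. A delocalized projection

From now on $\rho$ is fixed. We may decrease $R_n$ so that $R_n\le(\log\log n)^2$. Choose integers $l,r,q$ with
$$\log\log n\ll l\ll r\ll R_n,\qquad q=\lceil\log n\rceil^3 .$$

A deterministic matrix $Y$ on the directed edges of $G_n$, possibly with block entries, is *delocalized* if $\|Y\|\le C$ and
$$\|1_{\mathcal E}Y\|+\|Y1_{\mathcal E}\|\le Ce^{-\kappa R_n}$$
for the following sets $\mathcal E$: each ball of radius $20r$, and the set of all $e$ for which $\mathsf B(e,20r)$ contains a cycle. By (1), distinct cycles of length $O(r)$ are at distance at least $R_n/2$ from each other.

**Lemma S7.** *There is a polynomial $p(w)=\sum_{j\ge1}p_jw^j=1-(1-w)\nu(w)$, independent of $n$ and $z$, such that $\sum_j|p_j|\rho^j\le1/4$ and $\nu(B)^{-1}$, $\nu(\mathcal L)^{-1}$ are uniformly bounded. There are also a projection $Q$ as in Lemma S6 and a delocalized orthogonal projection $\Pi\le Q$, both independent of $z$, such that*
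$$\|p(\mathcal L(z))(1-\Pi)\|\le1/4\qquad(z\in K).$$

*Proof.* The entire functions $\exp(\sum_{j\le k}w^j/j)$ have no zeros, and they converge to $(1-w)^{-1}$ locally uniformly in the unit disc. Take $k$ large, and let $\nu$ be a Taylor polynomial of high order. Then $\nu$ has no zeros in a disc whose radius exceeds the uniform bounds on $\|B\|$ and $\|\mathcal L\|$, and
$$\max(1,C_0,C_1)\sum_j|p_j|\rho^j\le1/20 .$$
Take $Q$ from Lemma S6 with $k=\deg p$. Then $\|p(\mathcal L)(1-Q)\|\le1/20$, and $\|p(\mathcal L_{\mathbb T})\|\le1/20$ by (S6).

Choose a bounded number of points $z_i\in K$ such that every $p(\mathcal L(z))$ is within $1/10$ of some $p(\mathcal L(z_i))$. On $\mathcal F=\bigoplus_e\mathcal F_e$ define
$$H=\sum_i\Big(100\,Q\,p(\mathcal L(z_i))^*\,p(\mathcal L(z_i))\,Q\Big)^{m_0}.$$
This matrix is the quotient on $G_n$ of a deterministic equivariant kernel of bounded range on $\mathbb T_n$. On the cover each summand has norm at most $4^{-m_0}$. Fix $m_0$ so that $H$ has norm at most $1/2$ there. It then has norm at most $1/2$ on every local model, since a quotient by $\mathbb Z$ is one fibre of the Floquet decomposition.

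Let $\Pi$ be the spectral projection of $H$ for $(1,\infty)$. A unit vector $y$ in the range of $Q-\Pi$ has $\langle y,Hy\rangle\le1$. Jensen's inequality then gives $\|p(\mathcal L(z_i))y\|\le1/10$ for each $i$. The stated bound follows, since $1/20+1/10+1/10=1/4$.

Finally, $\|1_{\mathcal E}\Pi\|^2\le\|1_{\mathcal E}H^m1_{\mathcal E}\|$ for every $m$. Take $m$ proportional to $R_n$, so small that $H^m$ has range at most $R_n/10$. If $\mathcal E$ is a ball, the right side can be computed in a local model, and it is at most $2^{-m}$. If $\mathcal E$ is the set of edges near short cycles, the matrix is block diagonal with one block per cycle, and the same bound holds. ∎

Define the evaluation map $\Phi:\mathcal F\to\mathbb C^{\vec E}$ by $(\Phi y)_e=y_e(\omega)$. It is a bounded, block-diagonal random matrix, and each block depends on boundedly many nearby sites. We allow random vectors and fields to take values in the spaces $\mathcal F_e$.

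## S5. FROM THE COVER TO THE GRAPH

A *local letter* is either $B(z)$ or a bounded block-diagonal matrix whose block at $e$ is a function of the sites within bounded distance of $e$ in the cover. Examples are $\Phi$ and $\Phi^*$. A *word* is a product of $O(l)$ local letters and delocalized matrices. An *expression* $X$ is a linear combination of words whose coefficients have absolute sum $e^{O(l)}$. It is a random matrix on $G_n$. We associate two operators with it.

- $X^\circ$ is the part of $X$ made of words without a delocalized factor. It also acts on every local model.
- $\hat X$ acts on fields. Local letters are evaluated on the cover, and each delocalized matrix $Y$ is replaced by $Y\mathbb E$, where $\mathbb E$ takes the mean of each entry.

For example, $\Phi\Pi\Phi^*$ becomes the orthogonal projection of $\hat{\mathcal H}$ onto the range of $\Pi$.

**Lemma S8.** *For large $n$, with probability at least $1-e^{-\log^2n}$,*
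$$\|X\|\le3\|\hat X\|_q+9\sqrt q\,\sup_{\mathbb U}\|X^\circ\|_q+e^{-l}.$$

*Proof.* Replace $B$ by $B^{[\lfloor r/2\rfloor]}$. This changes all three operators by at most $e^{O(l)-\kappa r}$ in norm. A product $X_0$ of $O(l)$ local letters now has *range $r$*: its entry $(e,f)$ vanishes unless $\operatorname{dist}(e,f)\le r$, and it depends only on the sites in $\mathsf B(f,r)$. Every word raises the degree by at most $r^2$.

Put $b=\sup_{\mathbb U}\|X^\circ\|_q$. Let $\Psi$ be a random vector on $G_n$ of degree at most $q$. We write $\approx$ for equality up to $e^{O(l)-\kappa r}\|\Psi\|$. Decompose $\Psi$ into its orthogonal components $(f,S)$, where $f$ is a directed edge and $S$ is an Efron–Stein set.

Let $\Gamma$ be the projection onto the components for which $\mathsf B(f,20r)$ contains neither a cycle nor a site of $S$. A delocalized matrix $Y$ acts separately on each $S$. For fixed $S$, the projection $1-\Gamma$ restricts to a union of $|S|+1$ of the sets $\mathcal E$. Hence, on vectors of degree at most $2q$,
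$$Y\approx Y\Gamma,\qquad Y\approx\Gamma Y. \tag{S7}$$

Split $\Psi=\Psi_1+\Psi_2+\Psi_3$ according to three cases:

1. $\mathsf B(f,10r)$ contains a cycle.
2. It does not, and $S$ has a site at distance in $(r,3r]$ from $f$.
3. Neither of these holds.

*Cases 1 and 2.* A product $X_0$ of range $r$ moves the edge by at most $r$. In case 2 it does not involve the distinguished site, which therefore stays in $S$. Thus $\Gamma X_0\Psi_i=0$ for $i=1,2$. By (S7), words with a delocalized factor are negligible on these vectors, so $X\Psi_i\approx X^\circ\Psi_i$.

Split $\Psi_1$ according to the cycle. The images of the pieces under $X^\circ$ have disjoint supports. For each piece, freeze the variables far from its cycle and lift it to a local model. This gives $\|X^\circ\Psi_1\|\le b\|\Psi_1\|$.

Split $\Psi_2=\sum_v\Psi_v$ according to the first distinguished site $v$ in a fixed ordering. The pieces are orthogonal, and $\Psi_v$ is supported in $\mathsf B(v,3r)$. As before, $\|X^\circ\Psi_v\|\le b\|\Psi_v\|$. Also $\mathbb E_vX^\circ\Psi_v=0$. By (S3),
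$$\|X^\circ\Psi_2\|\le\sqrt{2q}\;b\,\|\Psi_2\|.$$

*Case 3.* Here $S$ separates into a near part and a far part. Let $\Omega$ be the configuration space of $G_n$. The space $\hat{\mathcal H}\otimes L^2(\Omega)$ has components $(e,S_0,S_1)$, with $S_0$ in the cover and $S_1$ in $G_n$. Define a map $\iota$ from this space to random vectors as follows. Suppose that $\mathsf B(e,3r)$ contains no cycle, that $S_0\subset\mathsf B(e,2r)$, and that $S_1\cap\mathsf B(e,2r)=\emptyset$. Then $\iota$ identifies $(e,S_0,S_1)$ with $(e,S_0\cup S_1)$ through the covering map. On all other components $\iota$ vanishes. This is a partial isometry.

Call $\phi\in\hat{\mathcal H}\otimes L^2(\Omega)$ *separated* if each of its components $(f,S_0,S_1)$ satisfies
$$\mathsf B(f,10r)\text{ has no cycle},\qquad S_0\subset\mathsf B(f,r),\qquad S_1\cap\mathsf B(f,3r)=\emptyset .$$
Then $\Psi_3=\iota\phi$ for a separated $\phi$ with the same norm and with degree at most $q$ in each factor. Hatted operators act on the first factor. We claim that
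$$X\iota\phi\approx\iota\hat X\phi . \tag{S8}$$

Let $\phi$ be separated and let $X_0$ have range $r$. Multiplication by $X_0(e,f)$ changes only the near set, which stays in $\mathsf B(f,r)\subset\mathsf B(e,2r)$. The far set stays outside $\mathsf B(e,2r)$. Hence $X_0\iota\phi=\iota\phi'$ exactly, where $\phi'=\hat X_0\phi$, and $\iota$ discards no component of $\phi'$.

Next apply a delocalized $Y$. Let $\mathbb E\phi'$ be the part of $\phi'$ with $S_0=\emptyset$, which we may also view as a random vector on $G_n$. Then $\Gamma\iota\phi'=\Gamma\mathbb E\phi'$. By (S7),
$$Y\iota\phi'\approx Y\mathbb E\phi'\approx\Gamma Y\mathbb E\phi' .$$
The middle term is the action of $Y$ in the hatted word. The last term is separated and is left unchanged by $\iota$. We can therefore repeat these two steps along each word. The errors are amplified by at most $e^{O(l)}$, which proves (S8).

Combining the three cases gives $\|X\Psi\|\le\beta\|\Psi\|$, where
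$$\beta=\|\hat X\|_q+3\sqrt q\,b+e^{-2l}.$$

*Moments.* If $\Psi$ has degree at most $q-r^2$, then
$$\|X^*\Psi\|^2=\langle\Psi,XX^*\Psi\rangle\le\beta\|\Psi\|\|X^*\Psi\|,$$
so $X^*$ obeys the same bound. Take $m=\lceil\log^2n\rceil$, so that $2mr^2\le q$. Starting from each deterministic basis vector and applying the bound $2m$ times gives
$$\mathbb E\operatorname{Tr}(X^*X)^m\le Cn\,\beta^{2m}.$$
By Markov's inequality, $\|X\|\le3\beta$ except with probability $Cn9^{-m}\le e^{-\log^2n}$. Restoring $B$ proves the lemma. ∎

The expressions used below are Lipschitz in $z$ with constant $e^{O(l)}=n^{o(1)}$. Applying Lemma S8 on a net of mesh $1/n$ therefore gives bounds that hold for all $z\in K$ at once, with overwhelming probability.

## S6. PROOF OF THE GENERAL THEOREM

Define
$$P=p(B)(1-\Phi\Pi\Phi^*),\qquad \bar P=p(\mathcal L)(1-\Pi).$$
The operator $\hat P$ restricts to $\bar P$ on $\mathcal H$, and $\|\bar P\|\le1/4$.

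The difference $\hat P-p(\hat B)$ has its range in the invariant subspace $\mathcal H$. Hence $(1-E_+)\hat P^j=(1-E_+)p(\hat B)^j$. By Lemma S5 and $\sum_i|p_i|\rho^i\le1/4$,
$$\|(1-E_+)\hat P^j\|_q\le Cq\,4^{-j}.$$
The recursion
$$E_+\hat P^j=\bar P\,E_+\hat P^{j-1}+E_+\hat P\,(1-E_+)\hat P^{j-1}$$
then gives $\|\hat P^j\|_q\le Cq\,2^{-j}$. Moreover $(P^j)^\circ=p(B)^j$, and Lemma S4 gives $\|p(B)^j\|_q\le Cq\,4^{-j}$ on every local model. By Lemma S8, with overwhelming probability,
$$\|P^j\|\le Cq^{3/2}2^{-j}\qquad(j\le l,\ z\in K).$$
Since $l\gg\log\log n$, we obtain $\|P^l\|\le e^{-l/2}$ and $\|(1-P)^{-1}\|\le(\log n)^5$.

On the finite-dimensional range of $\Pi$ define
$$F=(1-P)^{-1}p(B)\Phi\Pi,\qquad M=\Pi\Phi^*F,$$
$$\bar F=(1-\bar P)^{-1}p(\mathcal L)\Pi,\qquad\bar M=\Pi\bar F.$$
These are holomorphic in $z$. A subscript $l$ indicates that the inverse is replaced by the first $l$ terms of its Neumann series. This changes each operator by at most $e^{-l/3}$.

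The matrix $\bar M_l$ is delocalized, so $X=M_l-\bar M_l$ is an expression. It has $X^\circ=0$ and $\hat X=0$. Lemma S8 gives
$$\sup_{z\in K}\|M(z)-\bar M(z)\|\le e^{-l/4}. \tag{S9}$$

We now use the two factorizations
$$(1-B)\,\nu(B)=(1-P)(1-F\Phi^*),\qquad(1-\mathcal L)\,\nu(\mathcal L)=(1-\bar P)(1-\bar F). \tag{S10}$$
Together with Lemma S2, the first shows that $\det(A-z)$ and $\det(1-M)$ have the same zeros with the same multiplicities. The second shows the same for $1-\mathcal L$ and $\det(1-\bar M)$.

The first factorization also gives
$$(1-M)^{-1}=1+\Pi\Phi^*(1-p(B))^{-1}p(B)\Phi\Pi,$$
$$(1-p(B))^{-1}=\big(1+F(1-M)^{-1}\Pi\Phi^*\big)(1-P)^{-1},$$
and the second gives the corresponding barred identities. Put $\sigma_1=\min(1,\sigma)$, with $\sigma_1=1$ if $\Pi=0$. Then
$$C^{-1}\sigma(A-z)\le\sigma_1(1-M)\le(\log n)^C\sigma(A-z),\qquad \sigma_1(1-\bar M)\asymp\sigma(1-\mathcal L).$$
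With (S9), this proves part (a) of Theorem 1 for $\varepsilon_n=e^{-l/5}$.

Under the hypothesis of part (b), $\sigma_1(1-\bar M)>\|M-\bar M\|$ on $\partial\Delta$. The segment joining $1-\bar M$ to $1-M$ then consists of matrices that are invertible on $\partial\Delta$. By the argument principle, the two determinants have equally many zeros in $\Delta$. This proves (6). ∎

## S7. REGULAR GRAPHS

### A. Reduction of the cavity operator

The following observation is used here and in Section S8. Suppose that $\mathcal H=\mathcal H_1\oplus\mathcal H_0$, independently of $z$, that $\mathcal H_0$ is invariant under $\mathcal L$, and that the terms $f\ne f'$ in (S5) vanish on $\mathcal H_0$. Then $\|\mathcal L^k|_{\mathcal H_0}\|\le C\theta^k$. If $\mathcal L_1$ is the compression of $\mathcal L$ to $\mathcal H_1$, block triangularity gives
$$\sigma(1-\mathcal L)\asymp\sigma(1-\mathcal L_1),\qquad\#_\Delta(1-\mathcal L)=\#_\Delta(1-\mathcal L_1). \tag{S11}$$

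In the setting of Theorem 2, let $\mathcal H_1$ consist of the fields whose entries are invariant under the automorphisms of their branches. Then $\mathcal H_0$ consists of the fields whose averages over these automorphisms vanish. The weights $t_e$ are invariant, so both conditions hold. Averaging $t_e\phi_f$ over the automorphisms of $T_e$ gives
$$\mathcal L_1=B_0\otimes\mathcal K(z),$$
where $B_0$ is the unweighted non-backtracking matrix of $G_n$.

The Cauchy–Schwarz inequality, (S1) and (5) give
$$\|\mathcal K^k\|\le C\theta^k(d-1)^{-k/2}. \tag{S12}$$
Also, $(d-1)\mathcal K$ is the restriction of $\mathcal L$ to the fields in $\mathcal H_1$ that do not depend on $e$. Its essential spectral radius is therefore at most $\theta$. So $1-\zeta\mathcal K$ is Fredholm of index zero for $|\zeta|\le d-1$.

### B. Eigenvalues

We apply [20, Proposition 3.1] to each component of $G_n$. It states that $B_0$ is unitarily equivalent to a direct sum of uniformly bounded triangular blocks of size at most two. The diagonal entries are $d-1$ for the adjacency eigenvalue $d$, both roots of $\zeta^2-\mu\zeta+d-1$ for every other adjacency eigenvalue $\mu$, and some entries $\pm1$.

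Thus each $\mu\notin I$ contributes one entry $\zeta(\mu)$. All other entries have modulus at most $\sqrt{d-1}$. By (S12), $(1-\zeta\mathcal K)^{-1}$ is uniformly bounded for such $\zeta$, and for slightly larger $|\zeta|$.

On a compact subset of $\mathcal D\setminus\mathcal O$, continuity and compactness now give $\sigma(1-\mathcal L_n)\ge\kappa$ for large $n$. The second inequality of Theorem 1(a) proves Theorem 2(a).

If $z\in\mathcal O_\mu$ with $\mu\in\mathcal M$, some diagonal block converges to a non-invertible operator. Hence $\sigma(1-\mathcal L_n(z))\to0$. For Hermitian matrices, $\sigma(A_n-z)$ is the distance from $z$ to the spectrum. The first inequality of Theorem 1(a) then proves (b).

Part (c) follows from Theorem 1(b), from (S11), and from the additivity and deformation invariance of $\#_\Delta$.

For biased signs, write $z=w+(d-1)/w$ with $|w|>\sqrt{d-1}$. Then $g_e=-1/w$ and $t_e=J_e/w$, so $\mathbb E\,\mathcal K\varphi=(\delta/w)\mathbb E\varphi$. If $w=\delta\zeta$, the range of $1-\zeta\mathcal K$ consists of mean-zero functions, so this operator is not invertible. Otherwise a solution of (7) has mean zero, and then
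$$\|\varphi\|^2=\frac{|\zeta|^2}{(d-1)|w|^2}\,\|\varphi\|^2$$
forces $\varphi=0$. This proves (8).

### C. Eigenvectors

Assume the hypotheses of (d), and normalize $\|\varphi\|=1$. By (c), the eigenvalue $\lambda_n$ in $\Delta$ tends to $\lambda$. Let $u$ be the constant unit vector in $\mathbb C^{\vec E}$. The field $\varphi u$ spans the kernel of $1-\mathcal L(\lambda)$. Put $y_0=\Pi(\varphi u)$. By (S10), $\varphi u=\bar F(\lambda)y_0$, so $\|y_0\|\asymp1$.

The inverse $(1-\bar M)^{-1}$ is uniformly bounded on $\partial\Delta$, and $\det(1-\bar M)$ has one simple zero in $\Delta$. Hence
$$(1-\bar M(z))^{-1}=\frac{\mathsf Z}{z-\lambda}+\mathsf H(z),$$
where $\mathsf Z$ has range $\mathbb Cy_0$ and $\mathsf H$ is uniformly bounded by the maximum principle. It follows that $y-\mathsf H(z)(1-\bar M(z))y\in\mathbb Cy_0$ for all $y$ and all $z\in\Delta$. By (S9), the null vector of $1-M(\lambda_n)$ can be normalized as $y=y_0+o(1)$. The null vector of $1-B(\lambda_n)$ is then $F(\lambda_n)y$.

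The matrices $uu^*$ and $y_0u^*$ are delocalized. Indeed, a ball of radius $20r$ has $e^{O(r)}$ edges. Each short cycle has $e^{O(r)}$ edges near it, and these cycles are surrounded by disjoint balls with at least $e^{\kappa R_n}$ edges.

Let $\varphi'$ be a bounded function of finitely many sites that approximates $\varphi$ in $L^2$. Apply Lemma S8 to $F_l$ and to $F_l\,y_0u^*-\varphi'uu^*$. Both expressions have $X^\circ=0$. We obtain $\|F\|\le C$ and
$$\|F(\lambda_n)y-\varphi'(\omega)u\|\le3\|\varphi-\varphi'\|+o(1).$$

Multiply by $\sqrt{dn}$ and apply the map of Lemma S2. Replace $g_j(\lambda_n)$ by $g_j^{[m]}(\lambda)$ with $m$ large. The eigenvector is then approximated, in empirical mean square, by a fixed bounded function of the neighbourhood of each vertex. All but $o(n)$ of these neighbourhoods are trees, and disjoint neighbourhoods are independent. The law of large numbers gives the limiting law in (d), after letting $\varphi'\to\varphi$ and $m\to\infty$.

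The limit is not identically zero, because a solution of (4) satisfies $s=\mathsf{VI}s$ on the tree, as in Lemma S2. ∎

## S8. ORIENTED MATRICES

Here $J_{jk}J_{kj}=0$, so $g_{(j,\ell)}=(A_{jj}-z)^{-1}$. Call $(j,\ell)$ *active* if the arc goes from $\ell$ to $j$. On active edges $t_{(j,\ell)}=J_{\ell j}/(z-A_{jj})$, and on the others $t_e=0$.

Let $\mathcal H_1$ consist of the fields in which $s_e$ depends only on the variables of the edge $e$. A weight ahead of $f$ depends on $T_f$ only through the edge $f$. So (S11) applies.

The operator $\mathcal L_1$ maps into the fields supported on active edges, and by triangularity we may restrict it to them. There $\mathcal L_1=\mathsf{XY}$, with
$$(\mathsf Ys)_j=\sum_k\mathbb E\,\frac{s_{(k,j)}}{z-A_{jj}},\qquad(\mathsf Xx)_{(k,j)}=J_{jk}x_k .$$
Since $\mathsf{YX}=\bar T(z)$, the identities used at the end of Lemma S2 prove Corollary 3. ∎

In the two examples of the main text, $\bar T=(m_1(z)/c)\,\mathbf C_n$. Here $\mathbf C_n$ is the adjacency matrix of the digraph, and
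$$m_1(z)=\mathbb E\,\frac{\sum_kJ_{jk}}{z-A_{jj}},\qquad m_2(z)=\mathbb E\,\frac{\sum_k|J_{jk}|^2}{|z-A_{jj}|^2}.$$
Up to bounded factors at its ends, a nonzero path weight is a product of independent factors $J_{jk}/(z-A_{jj})$, one from each row. So $z\in\mathcal D_0$ is stable when $m_2(z)<1$ and the supremum of the modulus of this factor is less than one. These are the conditions (9) and (10).

The conditioning on simplicity has probability bounded below. With probability tending to one the graph satisfies (1) with $R_n$ of order $\log n$ [8]. The theorem of Bordenave and Collins [8] states that the norm of a fixed polynomial in independent uniform permutation matrices, restricted to $\mathbf 1^\perp$, converges in probability to its norm in the regular representation of the free group. With Haagerup's inequality [17], it gives
$$\|\mathbf C_n^k|_{\mathbf 1^\perp}\|\le(k+2)\,c^{k/2}$$
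for each fixed $k$, with probability tending to one.

Since $|m_1|^2\le c\,m_2<c$, the matrix $1-\bar T$ has a bounded inverse on $\mathbf 1^\perp$, locally uniformly in the domains (9) and (10). On $\mathbf 1$ it acts as $1-m_1(z)$. By Corollary 3, the eigenvalues in these domains converge to the zeros of $1-m_1$, with multiplicity.

For adjacency matrices $m_1=c\,\mathbb EJ\,\mathbb E(z-D)^{-1}$. For Laplacians $1-m_1=z\,\mathbb E(z+\Lambda)^{-1}$. A half-plane $\operatorname{Re}z\ge-\gamma$ contained in $\mathcal D_0$ has $\gamma<\min\Lambda$. The last expectation therefore has positive real part on it, and the only zero is the simple one at $z=0$. ∎
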